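# Sparse Mixed-Integer Difference Constraints Are Solvable in $o(mn)$ Expected Time

Claude

*Autonomous unpublished manuscript*

Leiserson and Saxe solved systems of $m$ inequalities $x_j-x_i\le a_{ij}$ in $n$ unknowns, some of which must be integers, in $O(mn+n^2\lg n)$ time. They conjectured that $O(mn)$ time cannot be attained on sparse systems. This paper gives a Las Vegas algorithm with expected running time $O(mn(\lg\lg n)^7/(\lg n)^{1/4})$ whenever $n\le m\le n2^{(\lg n)^{3/4}}$. The $a_{ij}$ are arbitrary reals, on which addition, subtraction, comparison, and floor take unit time. The conjecture is therefore false if randomized algorithms are admitted, and systems with $O(n)$ inequalities can be solved in $o(n^2)$ expected time.

## 1. INTRODUCTION

A system of difference constraints is a shortest-paths problem when all of its unknowns are real, and also when all are integers. Leiserson and Saxe [12] studied the intermediate case, which occurs in circuit retiming, layout compaction, and periodic scheduling.

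PROBLEM MI. *Given a directed graph $G=(V,E)$, a real weight $a_{ij}$ on each edge $(i,j)$, and a set $V_I\subseteq V$, find a real vector $x$ such that $x_j-x_i\le a_{ij}$ on every edge and $x_i\in\mathbf Z$ for every $i\in V_I$, or report that there is none.*

When such a vector exists, $G$ is *satisfiable*. We write $n=|V|$, $m=|E|$, and $k=|V_I|$, and we assume that $m\ge n$, that $k\ge1$, and that $n$ is larger than a suitable constant. Real numbers may be added, subtracted, compared, and rounded down in unit time. They are never multiplied or divided.

Algorithm T of [12] solves Problem MI in $O(mn+kn\lg n)$ time. It makes one shortest-paths computation with arbitrary weights and $k$ with nonnegative weights, and both kinds have since become faster. Fineman [6] broke the $O(mn)$ bound for the first, and Hair, Li, Li, and Zhang [10] reached $m^{1+o(1)}$. For the second, there are the algorithms of Duan, Mao, Shu, and Yin [5] and of Grishin and Zabokritskiy [9]. With these subroutines, Algorithm T takes $O(n^2\sqrt{\lg n}\,(\lg\lg n)^{1/4})$ time when $m=O(n)$.

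Another method, Algorithm U of [12], computes the distances between all pairs of integer vertices and then solves a pure integer system. All distances can now be found in $O(mn)$ time, as shown by Orlin and Végh [14] for nonnegative integer weights and by Kawarabayashi, Kohara, and Masuda [11] for real weights. On dense graphs this method benefits from the subcubic algorithm of Alman and Vassilevska Williams [1].

When $k=\Theta(n)$, both methods need $\Omega(n^2)$ time however fast their subroutines become. The first traverses the graph $k$ times, and the second writes down $k^2$ distances. This paper goes below that limit. For $m\le n2^{(\lg n)^{3/4}}$ we solve Problem MI, always correctly, in expected time

$$O\!\left(\frac{mn\,(\lg\lg n)^7}{(\lg n)^{1/4}}\right).$$

Since Algorithm T takes $O(mn)$ time on denser graphs, expected time $O(mn)$ suffices for every instance. Leiserson and Saxe conjectured that this bound is out of reach for sparse instances. We claim no gain for dense graphs, or for instances with so few integer vertices that $k$ shortest-paths computations are already cheaper.

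The algorithm has two stages. The first is deterministic. Given a real solution and a number $1\le q\le k$, it takes $O((mk/q)\lg^8n)$ time to detect unsatisfiability or to satisfy all the inequalities and all but $q$ of the integrality requirements. The second stage enforces the few requirements that remain.

Several ingredients are borrowed. Our recursion adapts the padded decomposition of Li [13], including its two-sided ball growing and its three overlapping sets. That work builds on the scaling methods of Goldberg [8] and of Bernstein, Nanongkai, and Wulff-Nilsen [4]. Classifying vertices by sampled balls comes from [4], and decomposing a graph with few global searches comes from Ashvinkumar et al. [3]. We hit long paths with random vertices as Ullman and Yannakakis do [16], and we treat vertices of high degree separately as Alon, Yuster, and Zwick do [2]. These tools do not apply directly to Problem MI, because rounding can lower the same real unknown about $k$ times even when all weights are nonnegative. Our contributions are a relaxation that avoids this repetition by giving up a few integrality requirements, a scaling step that tolerates the loss, and a way to use the sampled vertices without sorting their full distance lists.

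Section 2 describes solutions in terms of walks. Section 3 gives the relaxation algorithm. Section 4 develops the scaling step and completes the first stage. Section 5 gives the second stage and the main theorem, and Section 6 contains an extension and some remarks.

## 2. WALKS, ROUNDING, AND GREATEST SOLUTIONS

We use two known results, both valid in our model.

*Arbitrary weights* [6]. A Las Vegas algorithm finds the distances from a source, or reports a negative-weight cycle, in $mn^{8/9}(\lg n)^{O(1)}$ time with high probability. Running the Bellman–Ford algorithm alongside it makes this an expected bound.

*Nonnegative weights* [5, 7]. In a graph with $O(n)$ vertices and $O(m)$ edges, the distances from a source can be found in time

$$S=O\big(\min\{m+n\lg n,\ m\sqrt{\lg n\lg\lg n}\,\}\big).$$

Several sources with nonnegative starting values are handled by adding one vertex.

For $J\subseteq V$, a *$J$-solution* is a real vector that satisfies all the inequalities and is integral on $J$. An $\emptyset$-solution is called a *real solution*.

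Given a walk $P$ and a number $t$, carry $t$ along $P$, adding the weight of each edge and rounding down at each visit to $J$, endpoints included. Denote the result by $f_P^J(t)$. This function is nondecreasing, and $f_P^J(t+1)=f_P^J(t)+1$. Induction along $P$ gives two more properties. If $P$ runs from $i$ to $j$ and $x$ is a $J$-solution, then

$$x_j\le f_P^J(x_i).\tag{1}$$

If $J\subseteq J'$ and $P$ makes $c$ visits to $J'-J$, then

$$f_P^J(t)-c\le f_P^{J'}(t)\le f_P^J(t).\tag{2}$$

For a vector $u$ with entries in $\mathbf R\cup\{\infty\}$, define the *projection* $\Pi^Ju$ by

$$(\Pi^Ju)_j=\inf\{f_P^J(u_i): i\in V,\ P\text{ a walk from }i\text{ to }j\}.$$

A single vertex counts as a walk.

LEMMA 1. *If a $J$-solution exists, each infimum is attained by a walk that visits no vertex of $J$ twice. Moreover, $\Pi^Ju$ is the greatest vector $x\le u$ that satisfies $x_j\le x_i+a_{ij}$ on every edge and has values in $\mathbf Z\cup\{\infty\}$ on $J$.*

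*Proof.* For a closed walk $C$ at a vertex of $J$, (1) gives $f_C^J(t)\ge t$ for one integer $t$, and hence for all integers. A closed walk that avoids $J$ has nonnegative weight. Deleting closed subwalks of these two kinds therefore cannot increase the final value, and only finitely many walks are free of them.

The vector $\Pi^Ju$ is at most $u$ and is integral or infinite on $J$. It satisfies the inequalities because walks can be extended by an edge. It is the greatest such vector by (1), which also holds when infinite entries are allowed. □

Our algorithms change a vector $x$ and a set $J$ by three kinds of *moves*.

- To *relax* an edge $(i,j)$, set $x_j\leftarrow\min(x_j,x_i+a_{ij})$.
- To *round* a vertex $v\in J$, set $x_v\leftarrow\lfloor x_v\rfloor$.
- To *release* a vertex $v\in J$, delete it from $J$. This move is allowed only when $x_v$ is finite and is not an integer.

A released vertex may have been rounded earlier, and the rounded value may have spread through the graph. The next lemma shows that this does no harm.

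LEMMA 2. *Suppose a $J_0$-solution exists. After any finite sequence of moves starting from $x=u$ and $J=J_0$, we have $x\ge\Pi^Ju$.*

*Proof.* Let $J$ be the final set, let $z=\Pi^Ju$, and let $x^*$ be a $J_0$-solution. Call a rounding move *bad* if it acts on a vertex $v\in J_0-J$ and produces a value $c<z_v$. Let $\gamma$ be the minimum of the integers $c-x^*_v$ over the bad moves, with $\gamma=\infty$ if there are none. Put $z'=\min(z,x^*+\gamma)$.

We claim that $x\ge z'$ throughout. This holds initially. Relaxations preserve it because $z'$ satisfies the inequalities. Roundings in $J$ preserve it because $z'$ is integral or infinite there. Roundings in $J_0-J$ preserve it by the choice of $\gamma$.

If some bad move attains $\gamma$, then $z'_v=c$ at its vertex $v$. When $v$ is later released, its value is at most $c$ and is not an integer, so it is below $z'_v$. This contradicts the claim. Hence no move is bad, and $z'=z$. □

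Finally, a $J$-solution $y$ can be used for *reweighting*. The weights $w_{ij}=a_{ij}+y_i-y_j$ are nonnegative. Since $y$ is integral on $J$, the substitution $x\mapsto x-y$ takes moves to moves and projections to projections. Thus, once any $J$-solution is known, projections can be computed with nonnegative weights.

## 3. A RELAXATION ALGORITHM THAT RELEASES INTEGER VERTICES

Suppose all weights are nonnegative, so that the zero vector is a $J$-solution. The following algorithm settles the values one *level* $[t,t+1)$ at a time. Within a level it alternates Dijkstra's algorithm with rounding. When only a small fraction of the level's integer vertices still need rounding, it releases them and moves on. A parameter $L\in[1,\infty]$ fixes that fraction.

ALGORITHM LR *(Level relaxation).*

```
LR1. x ← u; all vertices are unfinished;
LR2. while some unfinished vertex has a finite value do
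LR3.     t ← ⌊least value of an unfinished vertex⌋;
LR4.     repeat
LR5.         run Dijkstra's algorithm on the unfinished vertices from
               their current values, extracting only values below t + 1;
LR6.         Y ← {unfinished v : x_v < t + 1};  N ← {v ∈ Y ∩ J : x_v ≠ t};
LR7.         if |N| > |Y ∩ J|/L then round every vertex of N
LR8.         else release every vertex of N and mark Y finished;
LR9.     until Y is finished;
```

An execution of LR5–LR8 is a *pass*. For a vertex set $W$, let $\operatorname{vol}(W)$ be $|W|$ plus the number of edges incident to $W$.

LEMMA 3. *Algorithm LR ends with $x=\Pi^{J'}u$, where $J'$ is the set of unreleased vertices of $J$. If it is stopped after level $[t,t+1)$, the finished vertices are those at which $\Pi^{J'}u<t+1$.*

*For $L=\infty$ nothing is released. For finite $L$, let $W$ be the set of vertices extracted up to a given moment. By then at most $|W\cap J|/L$ vertices have been released, and $O(L\operatorname{vol}(W)\lg^2n)$ time has been spent beyond reading the finite entries of $u$.*

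*Proof.* During a level the unfinished values stay at least $t$, so finished values never change. The last pass of a level satisfies the inequalities of all edges leaving $Y$, and it leaves the unreleased vertices of $Y\cap J$ integral. Lemma 1 therefore gives $x\le\Pi^{J'}u$ at the end, and Lemma 2 gives the reverse inequality. For an interrupted run, apply this argument to its continuation with $L=\infty$.

The bound on releases holds because the sets $Y$ of different levels are disjoint. With a binary heap, a pass costs $O(\operatorname{vol}(Y)\lg n)$. If two consecutive passes both round, the set $N$ of the second is disjoint from the set $Y$ of the first. Hence $|Y\cap J|$ grows by a factor greater than $1+1/L$. This proves termination, and for finite $L$ it limits each level to $O(L\lg n)$ passes. □

## 4. DOUBLING AND DECOMPOSITION

The *defect* of a real solution is the number of vertices of $V_I$ at which it is not integral. This section shows how to reduce the defect by a constant factor using few projections. Fix a real solution $y$ with defect $q\ge1$, and let $Q\subseteq V_I$ be the set where it is not integral.

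### The Doubled Graph

Form a graph $G'$, with vertex set $V'$, from two copies of $G$. The copies of a vertex $v$ are $v^0$ and $v^1$. For each $v\in Q$, add vertices $v'$ and $v''$ and a cycle $v^0\to v'\to v^1\to v''\to v^0$ with weights $1,0,0,0$. This cycle says that

$$x_{v^0}\le x_{v''}\le x_{v^1}\le x_{v'}\le x_{v^0}+1.$$

If $x_{v'}$ and $x_{v''}$ are integers, then so is at least one of $x_{v^0}$ and $x_{v^1}$.

Let $F$ be the set of $2q$ added vertices. We maintain a global set $I$, which initially consists of $F$ and both copies of $V_I-Q$, and so has $2k$ elements. Released vertices leave $I$. Throughout this section, $J$ denotes the current set $I-F$.

After $g$ releases, an $I$-solution of $G'$ yields two real solutions of $G$ whose defects sum to at most $q+g$. The better of them has

$$\text{defect}\le(q+g)/2.\tag{3}$$

Extend vectors from $G$ to $G'$ by giving $v^0,v^1,v',v''$ the value of $v$. Then $y$ is a $J$-solution of $G'$. Let $w$ be the nonnegative weights obtained by reweighting with $y$.

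The *length* of a walk $P$ from $i$ to $j$ is $\ell(P)=\lfloor f_P^J(y_i)-y_j\rfloor$. Equivalently, cut $P$ at its visits to $J$, round down the $w$-weight of each part, and add the results. Lengths are thus nonnegative, are unchanged by reversing the graph, and can only increase when vertices are released. For a concatenation of walks,

$$\ell(P)+\ell(P')\le\ell(PP')\le\ell(P)+\ell(P')+1.\tag{4}$$

In a given subgraph, the *out-ball* of radius $\rho$ about a set $A$ consists of the vertices reached from $A$ by walks of length at most $\rho$. *In-balls* are defined symmetrically. The least lengths from $A$ are the floors of one projection, taken with weights $w$, integer set $J$, and starting values $0$ on $A$ and $\infty$ elsewhere.

Suppose now that $G$ is satisfiable. For the analysis, let $x^*=\Pi^{V_I}y$ in $G$, extend it to $G'$, and put $\phi=x^*-y$. By Lemma 1, each entry of $x^*$ is attained by a walk with at most $q$ visits to $Q$. Hence (1) and (2) give $-q\le\phi\le0$. Also, $\phi$ is a $J$-solution for the weights $w$. Applying (1) with those weights and replacing $\phi_i$ by $\lceil\phi_i\rceil$ shows that

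$$\phi_j-\phi_i\le\ell(P)+2\tag{5}$$

for every walk $P$ from $i$ to $j$, whatever vertices have been released.

The *spread* of a set $X$ is $\max_X\phi-\min_X\phi$. All assertions about spread are made only for satisfiable $G$. The running times will not depend on them.

LEMMA 4. *Let $G$ be satisfiable, and let $X\subseteq V'$ have spread at most an integer $d$. A walk that attains an entry of $\Pi^Iy$ in $G'[X]$ visits $F$ at most $2d+3$ times and has length at most $2d+3$.*

*Proof.* Let the walk $P$ run from $i$ to $j$, so that $f_P^I(y_i)\le y_j$. At each vertex $v$ of $P$, consider the integer $\lfloor t-x_v^*\rfloor$, where $t$ is the value being carried. Rounding does not change this integer, because $x^*$ is integral on $I$. Crossing an edge does not decrease it, and crossing an edge $(v^0,v')$ increases it by one. The number of such crossings is therefore at most $\lfloor-\phi_j\rfloor-\lfloor-\phi_i\rfloor\le d$.

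It follows that $P$ makes at most $d+1$ visits to vertices $v'$. These alternate with its visits to vertices $v''$, which proves the first bound. The second follows from (2), since $f_P^J(y_i)\le f_P^I(y_i)+2d+3\le y_j+2d+3$. □

### Finding a Core

Give each vertex of $G'$ the *mass* $\mu(v)=\deg(v)+\lceil m/n\rceil$, increased by $\lceil m/k\rceil$ if $v$ is initially in $I$. Then $\mu(V')=O(m)$. Writing $\theta_X=\mu(X)/m$, we see that $G'[X]$ has at most $\theta_Xn$ vertices, $\theta_Xm$ edges, and $\theta_Xk$ vertices of $I$.

We work in one of two modes, each with its own measure $\nu$.

- In *rough mode*, projections are made by Algorithm LR with a finite $L$, and $\nu=\mu$.
- In *exact mode*, projections are made without releases, and $\nu(X)=|X\cap F|$.

Let $\kappa=\lceil\lg\nu(V')\rceil+1$. This is $O(\lg n)$ in rough mode and $O(\lg 2q)$ in exact mode.

Fix an integer $r\ge1$, and put $R=\kappa(r+1)$. A *core* of $X$ is a set $A\subseteq X$ with $\nu(A)\ge\nu(X)/20$ that is of one of two kinds.

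- It is *narrow* if its spread is at most $2R+4$.
- It is *separated* if there is a set $B\subseteq X$ with $\nu(B)\ge\nu(X)/20$ such that every walk from $A$ to $B$ in $G'[X]$ has length greater than $r$.

LEMMA 5. *If $\nu(X)>0$, a core of $X$ and its kind can be found at the following cost. Rough mode takes $O(L\mu(X)\lg^2n)$ deterministic time and makes $O(\theta_Xk/L)$ releases. Exact mode takes, in expectation, $O(\kappa)$ projections in $G'[X]$ or its reverse and $O(\kappa m)$ further time.*

*Proof for rough mode.* Start with $U^+=U^-=\emptyset$. While both sets have mass below $\mu(X)/20$, choose a vertex $c\in X-(U^+\cup U^-)$ and make two searches.

The forward search uses Algorithm LR to grow out-balls about $c$ in $G'[X-U^+]$. It stops at the first $\rho\in\{0,r+1,2(r+1),\ldots\}$ for which the *outer* ball, of radius $\rho+r+1$, has at most twice the mass of the *inner* ball, of radius $\rho$. Every unsuccessful test doubles the mass, so $\rho+r+1\le R$. The backward search does the same with in-balls in $G'[X-U^-]$. Both start from the current $J$, and their releases are tentative.

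Let $b$ be the smaller of the masses of the two outer balls. Run the searches with budgets $1,2,4,\ldots$ on the mass extracted. By Lemma 3, this identifies and completes a search attaining $b$ in $O(Lb\lg^2n)$ time.

If $b>0.7\mu(X)$, complete both searches and return the intersection of their outer balls. It has mass at least $0.4\mu(X)$. By (5), $|\phi_v-\phi_c|\le R+2$ at each of its vertices, so it is a narrow core. Otherwise keep only the releases of the chosen search, add its inner ball to the corresponding set $U^\pm$, and continue.

Suppose the loop ends with $\mu(U^+)\ge\mu(X)/20$. Let $B$ consist of the vertices of $X$ in none of the chosen forward outer balls. The last of these balls has mass at most $0.7\mu(X)$, and the others total at most $0.1\mu(X)$. Hence $\mu(B)\ge0.2\mu(X)$.

Take a walk from $U^+$ of length at most $r$, and consider the earliest chosen forward inner ball that it meets. The walk lies in the graph of that search, and its length was at most $r$ when the search ended. By (4), it ends in the corresponding outer ball, and so not in $B$. Thus $U^+$ is a separated core. If the loop ends because of $U^-$, the symmetric argument shows that the complement of the backward outer balls is a core separated from $U^-$.

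The chosen inner balls in each direction are disjoint, so the chosen outer balls have total mass at most $4\mu(X)$. Lemma 3 now gives both bounds.

*Proof for exact mode.* Let $s=\nu(X)$. Sample $O(\kappa)$ vertices uniformly and independently from $X\cap F$, and compute their in-balls and out-balls of radius $R$. These give, for every $v\in X\cap F$, estimates of the measures of its two balls of radius $R$. By Hoeffding's inequality and a union bound, all estimates are within $s/20$ with probability at least $1/2$. Suppose they are.

If both estimates for some vertex exceed $3s/4$, compute its two balls. Their intersection has measure at least $0.4s$ and is a narrow core by (5).

Otherwise there is a direction in which at least half the vertices of $X\cap F$ have estimates at most $3s/4$. Their balls in that direction have measure at most $0.8s$. Let $Z$ be the set of these vertices, and let $\rho=0$. Using balls in that direction, maintain the invariant that the ball of radius $\rho$ about $Z$ has measure at least $0.4s$.

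Test whether the ball of radius $\rho+r+1$ about $Z$ has measure at most $0.8s$. If so, then by (4) the smaller ball and the complement of the larger one serve as $A$ and $B$, in the order dictated by the direction. If not, increase $\rho$ by $r+1$, split $Z$ into two halves, and keep a half that preserves the invariant. After at most $\kappa-1$ splits, $Z$ is a single vertex. The radius tested is then at most $R$, so the test succeeds.

An attempt uses $O(\kappa)$ projections. Its outcome is checked by counting, so wrong estimates can only cause it to fail, in which case we repeat it. □

### Dividing and Combining

Given $X$ and an integer $d$, set

$$D=15\kappa,\qquad \lambda=\lfloor d/(240\kappa^2)\rfloor,\qquad r=D\lambda,\qquad T=4400\kappa^2.$$

Suppose that $\lambda\ge1$ and $\nu(X)>0$. Find a core $A$. With two projections in $G'[X]$ and its reverse, compute the least length $\alpha(v)$ of a walk from $A$ to $v$ and the least length $\beta(v)$ of a walk from $v$ to $A$.

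By averaging, there are $\rho_1,\rho_2\in\{0,\lambda,\ldots,(D-1)\lambda\}$ such that each of the layers $\{\rho_1<\alpha\le\rho_1+\lambda\}$ and $\{\rho_2<\beta\le\rho_2+\lambda\}$ has mass at most $\mu(X)/D$. Define subsets of $X$ by

$$
\begin{aligned}
X_1&=\{\alpha>\rho_1\},\\
X_2&=\{\alpha\le\rho_1+\lambda,\ \beta>\rho_2\},\\
X_3&=\{\alpha\le\rho_1+\lambda,\ \beta\le\rho_2+\lambda\}.
\end{aligned}
$$

LEMMA 6. *These sets have the following properties.*

1. *Their masses sum to at most $(1+2/D)\mu(X)$.*
2. *We have $\nu(X_i)\le\frac{19}{20}\nu(X)$ for $i=1,2$, and also for $i=3$ if the core is separated. If the core is narrow, $X_3$ has spread at most $d/2$.*
3. *Even after further releases, any walk in $G'[X]$ of length at most $2d+3$ consists of at most $T$ pieces joined by single edges, each piece lying within one $X_i$.*

*Proof.* Overlaps occur only in the two layers, and each layer adds its mass at most once. This proves part 1.

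The sets $X_1$ and $X_2$ miss $A$. On $X_3$ both $\alpha$ and $\beta$ are at most $r$, so $X_3$ misses $B$ in the separated case. In the narrow case, (5) bounds its spread by $2(R+r+4)\le8\kappa r\le d/2$. This proves part 2.

For part 3, first take a walk of length less than $\lambda$. The part before its first vertex with $\alpha\le\rho_1$ lies in $X_1$. By (4), the rest has $\alpha\le\rho_1+\lambda$. Within that rest, take the last vertex with $\beta\le\rho_2$. The part up to this vertex lies in $X_3$, again by (4), and the part after it lies in $X_2$. If either vertex does not exist, fewer pieces are needed. Releases do not affect the argument, since they only increase lengths.

Now take a walk of length at most $2d+3$. Repeatedly remove its longest initial part of length less than $\lambda$, together with the next edge. By (4), at most $(2d+3)/\lambda+1$ parts result. Since $\lambda\ge d/(480\kappa^2)$ and $2d+3\le3d$, these give at most $3(1440\kappa^2+1)\le T$ pieces. □

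The next algorithm finds an $I$-solution of $G'[X]$ when $X$ has spread at most $d$. The statement *Fail* ends the whole computation and declares $G$ unsatisfiable.

ALGORITHM DC$(X,d)$ *(Divide and combine).*

```
DC1. if X ∩ F = ∅ then return y restricted to X;
DC2. if λ = 0 then take X_1 = X − F with solution y,
         X_2 = X ∩ F with solution 0, and X_3 = ∅
DC3. else form the sets of Lemma 6 and solve each recursively,
         with bound d/2 for X_3 if the core is narrow, and d otherwise;
DC4. z ← y restricted to X;
DC5. repeat T times
DC6.     for i ← 1 to 3 do replace z on X_i by its projection in G'[X_i]
             with integer set I, reweighting by the solution for X_i;
DC7.     relax every edge of G'[X] once;
DC8. if z is an I-solution of G'[X] then return z else Fail;
```

The zero vector is a solution in DC2 because no edge joins two vertices of $F$. All solutions remain valid as $I$ shrinks.

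LEMMA 7. *Let $d_0$ be the least power of two with $d_0\ge q$. The call $\mathrm{DC}(V',d_0)$ either returns an $I$-solution of $G'$ or correctly declares $G$ unsatisfiable. Its recursion has depth at most $D$, and the sum of $\theta_X$ over all calls is $O(\kappa)$.*

*Proof.* Any returned vector is valid, by DC1 and DC8. Suppose $G$ is satisfiable. By Lemma 6, every call has spread at most its bound $d$. Consider a call that reaches DC8, and let $I$ be the integer set at that moment. We show that $z=\Pi^Iy$ in $G'[X]$, so that the test succeeds.

Lines DC5–DC7 amount to a sequence of moves. This holds in exact mode too, where each projection has the same result as Algorithm LR with $L=\infty$. The vector $x^*$ is a solution for the initial integer set, so Lemma 2 gives $z\ge\Pi^Iy$.

For the other inequality, take a walk attaining $(\Pi^Iy)_j$. It consists of at most $T$ pieces, each within one $X_i$ and joined by single edges. For $\lambda\ge1$ this follows from Lemmas 4 and 6. For $\lambda=0$ it follows from Lemma 4, since $2(2d+3)+1\le T$.

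Each iteration of DC5 carries the value along one more piece in DC6 and across the next edge in DC7. The projections use supersets of $I$, which by (2) can only lower the value. Hence $z_j\le(\Pi^Iy)_j$.

Whether or not $G$ is satisfiable, each recursive step halves $d$ or multiplies $\nu$ by at most $19/20$. We have $(19/20)^{14}<1/2$ and $d_0\le2q\le\nu(V')\le2^{\kappa-1}$, so the depth is at most $15\kappa=D$. The total mass at any one depth is at most $(1+2/D)^D\mu(V')=O(m)$. □

Rough mode now gives the first stage of our algorithm.

THEOREM 8. *Given a real solution of an instance of Problem MI and an integer $1\le q_0\le k$, a deterministic algorithm either finds a real solution of defect at most $q_0$ or correctly declares the instance unsatisfiable. It runs in $O((mk/q_0)\lg^8n)$ time.*

*Proof.* Let the current defect be $q>q_0$. Each call of Algorithm DC finds at most one core and makes $O(\kappa^2)$ other projections. By Lemmas 3, 5, and 7, the whole recursion takes $O(Lm\lg^5n)$ time and releases $O((k/L)\lg^3n)$ vertices.

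Choose $L=\Theta((k/q)\lg^3n)$ so that there are at most $q/2$ releases. By (3), the defect falls to at most $3q/4$ in $O((mk/q)\lg^8n)$ time. Repeat until it is at most $q_0$. The costs are bounded by a geometric series. □

## 5. A FASTER ALGORITHM FOR SPARSE INSTANCES

Theorem 8 cheaply makes the defect polylogarithmic. From then on $\kappa=O(\lg\lg n)$ in exact mode, so it remains to compute a single exact projection in substantially less than $mn$ time.

Assume that $m\le n2^{(\lg n)^{3/4}}$, and set

$$\Delta=\Big\lceil\frac mn\lg n\Big\rceil,\qquad h=\Big\lfloor\frac{\lg n}{2\lg\Delta}\Big\rfloor,\qquad p=\frac{3\lg\lg n}{h},\qquad K=\big\lceil(\lg n)^{3/4}\big\rceil.$$

For large $n$ we have $1/\lg n\le p<1$. Consider a graph with nonnegative weights, at most $\theta n$ vertices, and at most $\theta m$ edges, where $\theta=O(1)$. In this section $J$ is an arbitrary set of its vertices, and $\operatorname{dist}$ is ordinary shortest-path distance. We wish to compute $\Pi^Ju$.

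### Links and Hubs

A *link* is an ordered pair $(i,j)$ of vertices of $J$ with $\operatorname{dist}(i,j)<1$. Every $J$-solution has $x_j\le x_i$ along a link. Algorithm LR may spend an entire pass following a single link, and we shall follow most links more cheaply.

Let the set $H$ of *hubs* contain every vertex of out-degree greater than $\Delta$, and every other vertex independently with probability $p$. Then $\mathbf E|H|=O(\theta pn)$. We classify a link $(i,j)$ as follows.

- It is a *hub link* if $\operatorname{dist}(i,c)+\operatorname{dist}(c,j)<1$ for some hub $c$.
- It is *short* if some walk from $i$ to $j$ of weight below 1 has at most $h$ edges and no vertex of out-degree greater than $\Delta$.
- It is *missed* if it is neither.

If a link is not short, a fixed simple shortest path for it has a vertex of high degree or more than $h$ vertices. Thus any given link is missed with probability at most $(1-p)^h\le1/\lg^3n$.

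Run Algorithm LR with $L=\infty$. Call a vertex of $J$ *closed* if it is finished or has the current value $t$, and *open* otherwise. A closed vertex stays closed. After each rounding in LR7, insert the following loop.

```
while some unscanned vertex of J has value t do
    scan the lowest-numbered such vertex i, that is,
    set x_j ← t for every open j such that (i, j) is a short link or a hub link;
```

LEMMA 9. *The modified algorithm computes $\Pi^Ju$. Apart from finding hub links, it takes expected time $O(m\lg n+\theta mn/\lg^2n)$.*

*Proof.* A scan preserves $x\ge\Pi^Ju$, by the inequality along a link. Each level still ends with a pass in which $N$ is empty. The proof of Lemma 3 therefore shows that the result is $\Pi^Ju$.

At the start of a level, each unfinished value is the minimum of its initial value and the values offered by edges from finished vertices. Hence the level starts in the same state as in the unmodified algorithm, whatever $H$ is.

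Use the unmodified run to define a forest on the vertices of $J$ with final value $t$. The roots are those that lie in $Y$ after the first pass. Any other such vertex enters $Y$ along a walk of weight below 1 from a vertex just rounded, and we make that vertex its parent. The forest edges are links, and they do not depend on $H$.

In the modified run, consider a pass that is neither the first nor the last of its level. Just before it, all roots are closed and some forest vertex is open. Some forest link $(i,j)$ thus has $i$ closed and $j$ open. Since $i$ has been scanned, this link is missed. The pass brings $x_j$ below $t+1$ and closes $j$, so the same link cannot be charged again.

The expected number of these intermediate passes, over all levels, is therefore at most $\theta n/\lg^3n$. Each costs $O(m\lg n)$. The first and last passes of all levels together cost $O(m\lg n)$. Finally, a scan finds its short links by enumerating $O(\Delta^h)=O(\sqrt n)$ walks, and there are at most $\theta n$ scans. □

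### Finding the Hub Links

Compute the distances to and from all hubs in $O(|H|S)$ time. If each hub had the vertices of $J$ sorted by distance, a scan could read its hub links from the fronts of these lists. Sorting full lists would cost a factor of $\lg n$, however, and cancel our saving. Instead we sort short lists as the need arises.

LEMMA 10. *For any fixed $H$, the hub links needed by all scans can be found in expected time*

$$O\big((1+|H|+\theta n/K)\,S+\theta n\,|H|\,K\lg\lg n\big).$$

*Proof.* Two shortest-paths computations find all vertices that receive a hub link from a given set $Z\subseteq J$. The first finds $\operatorname{dist}(Z,c)$ for every hub $c$, and the second starts from the hubs with these values. In the reversed graph, the same method finds all vertices that have a hub link into $Z$. Call either operation a *query*. It costs $O(S)$.

Make each vertex of $J$ a *sentinel* independently with probability $1/K$. A vertex of $J$ is *light* if it has no hub link to an open sentinel. A light vertex remains light.

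Before the first scan, and before any later scan if a sentinel has closed since the last update, update the set of light vertices with one query. Divide the newly light vertices into batches of size $K$, with at most one smaller batch. For each batch, use one query to find the set $B$ of open vertices that receive a hub link from it. Then, for every hub $c$, store a list of $B$ sorted by $\operatorname{dist}(c,\cdot)$.

To scan a vertex that is not light, use one query. This scan closes a sentinel.

To scan a light vertex $i$, use the lists of its batch. For each hub $c$, remove from the front of its list all $j$ with $\operatorname{dist}(i,c)+\operatorname{dist}(c,j)<1$, and report those that are open. Every removed vertex is closed by the end of the scan. An open vertex receiving a hub link from $i$ was open when the batch was formed, so it is still in all of these lists. The scan therefore reports exactly the right vertices.

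If there are $\sigma$ sentinels, we make $O(1+\sigma+\theta n/K)$ queries, and $\mathbf E\sigma\le\theta n/K$. The light scans cost $O(\theta n|H|)$ plus the total size of the lists. It remains to bound the cost of building the lists.

Let $g_i$ be the number of open vertices receiving a hub link from $i$ when its batch is formed, with $g_i=0$ if this never happens. The sentinels affect how a scan is carried out, but not its result. The order in which vertices close is consequently independent of the sentinels.

List the heads of the hub links from $i$ in reverse order of closing. Put those that never close first, and break ties by vertex number. The open heads always form an initial segment of this fixed list. If $g_i\ge s$, none of its first $s$ members is a sentinel. Hence

$$\Pr[g_i\ge s]\le(1-1/K)^s,\qquad \mathbf Eg_i\le K.$$

The set $B$ of a batch has size at most the sum of the $g_i$ of its members. The expected total size of all lists is thus at most $\theta nK|H|$.

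With probability $1-O(n^{-2})$, every $g_i$ is at most $3K\ln n$. Each list then has at most $3K^2\ln n$ entries, and sorting costs $O(\lg\lg n)$ per entry. In the remaining event, sorting costs $O(\theta n^2|H|\lg n)$ in all, which adds a negligible amount to the expectation. □

We now add up the costs. By Lemmas 9 and 10, an exact projection takes expected time

$$O\big(m\lg n+\theta n\,(m/\lg^2n+S/K+pS+pnK\lg\lg n)\big).$$

Put $\eta=(\lg n)^{-1/4}$, and note that $p=O(\lg\Delta\,\lg\lg n/\lg n)$. The last three terms are bounded as follows.

- The bound on $S$ gives $S/K=O(m\eta\sqrt{\lg\lg n})$.
- If $m\le n\lg n$, then $p=O((\lg\lg n)^2/\lg n)$ and $pS=O(m\eta)$. Otherwise $S=O(m)$, and our upper bound on $m$ gives $pS=O(m\eta\lg\lg n)$.
- Since $\lg\Delta=O((m/n)\lg\lg n)$, we have $pnK\lg\lg n=O(m\eta(\lg\lg n)^3)$.

The expected time of an exact projection is therefore

$$O\big(m\lg n+\theta\,mn\,\eta\,(\lg\lg n)^3\big).\tag{6}$$

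### The Complete Algorithm

ALGORITHM SM *(Sparse mixed-integer systems).*

```
SM1. find a real solution y by the algorithm of [6], or Fail;
SM2. if the defect of y exceeds ⌈lg^9 n⌉ then
         reduce it to at most ⌈lg^9 n⌉ by Theorem 8, or Fail;
SM3. while y has positive defect do
SM4.     form G' and run DC(V', d_0) in exact mode;
SM5.     y ← whichever of the two copies has the smaller defect;
SM6. return y;
```

Line SM1 takes the distances from a new source joined to every vertex by an edge of weight zero. By Lemma 7 and Theorem 8, the algorithm fails only on unsatisfiable instances, and any vector it returns solves Problem MI. Lines SM1 and SM2 take expected time $O(mn/\lg n)$.

Exact mode releases nothing, so by (3) each iteration of SM3 at least halves the defect. There are $O(\lg\lg n)$ iterations, and in each of them $\kappa=O(\lg\lg n)$.

By Lemma 7, an iteration makes at most $3^{D+1}=(\lg n)^{O(1)}$ calls of Algorithm DC, and their values $\theta_X$ sum to $O(\kappa)$. Each call makes $O(\kappa^2)$ projections in expectation. Every projection uses fresh random choices, so (6) holds conditionally on all earlier events. The expected cost of an iteration is thus

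$$O\big(\kappa^3\,mn\,\eta\,(\lg\lg n)^3\big)+m(\lg n)^{O(1)}.$$

Summing over the iterations proves our main result.

THEOREM 11. *If $n\le m\le n2^{(\lg n)^{3/4}}$, Algorithm SM solves Problem MI with arbitrary real weights. It is always correct, and its expected running time is*

$$O\!\left(\frac{mn\,(\lg\lg n)^7}{(\lg n)^{1/4}}\right).$$

For larger $m$ we have $m\ge n\lg n$, and Algorithm T of [12] takes $O(mn)$ time. Every instance with $m\ge n$ can therefore be solved in expected time $O(mn)$.

## 6. EXTENSIONS AND CONCLUSIONS

### Rational Weights

The exponent $1/4$ arises from balancing the queries of Lemma 10 against the sizes of its lists. For rational data of moderate size, sorting is cheap and nearly a full logarithmic factor can be saved.

COROLLARY 12. *Suppose $n\le m\le n(\lg n)^{O(1)}$, and the weights have a common denominator and numerators of magnitude $n^{O(1)}$. Then a Las Vegas algorithm on a word RAM solves Problem MI in expected time $O(mn(\lg\lg n)^7/\lg n)$.*

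*Proof.* For SM1, clear denominators and use Goldberg's algorithm [8], which takes $O(m\sqrt n\lg n)$ time for such weights. Every later vector results from polynomially many moves. All values, reweighted edges, and distances therefore have the same denominator and polynomially bounded numerators.

Thorup's priority queue [15] gives $S=O(m+n\lg\lg n)$. In Lemma 10, use no sentinels and put all of $J$ in one batch, whose lists are radix sorted in $O(n)$ time per hub. Since $p=O((\lg\lg n)^2/\lg n)$, bound (6) now holds with $\eta=1/\lg n$. The rest of the analysis is unchanged. □

### Remaining Questions

A polynomial saving on sparse instances would have consequences for reachability. Suppose we must decide whether $s_i$ reaches $t_i$ in a directed graph for every $i=1,\ldots,c$. Give all edges weight zero, and add integer vertices $z_0,\ldots,z_c$. Add edges $(z_{i-1},s_i)$ of weight $-i/c$, edges $(t_i,z_i)$ of weight $1+(i-1)/c$, and an edge $(z_c,z_0)$ of weight $-1$.

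A path from $z_{i-1}$ to $z_j$ through the original graph has nonnegative weight, and this weight is below 1 exactly when $j\le i$. If every pair is connected, the constraints force $x_{z_c}\le x_{z_0}\le x_{z_c}-1$, which is impossible. If pair $e$ is not connected, set $x_{z_j}=0$ for $j<e$ and $x_{z_j}=1$ for $j\ge e$. These values respect every such path, so they extend to a solution. An $O(n^{2-\varepsilon})$ algorithm for Problem MI with $m=O(n)$ would thus verify $n$ reachability pairs in a graph with $O(n)$ edges in the same time.

We do not know whether such a saving is possible. Our second stage also relies on random hubs, and we leave open whether a deterministic algorithm can solve sparse instances in $o(mn)$ time.
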